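# Number of Sensors Needed to Estimate a Diffuse Sound Field at a Distant Point

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the limits of region-restricted sensor placement under the Gaussian process model of a diffuse sound field. Let $R$ be the wave number times the distance from an estimation point to the candidate region. In three dimensions, we prove that $K$ sensors remove at most a fraction $240K/R$ of the prior variance at that point. This holds for every placement and noise level, including noise-free superdirective arrays. A classical line array achieves vanishing error with $(1+o(1))R$ sensors when the noise is small enough, so the linear order is sharp when all positions beyond that distance are allowed. For the same candidate region and a single estimation point, we also determine the optimal error up to an additive $o(1)$ as $R\to\infty$, in dimensions $d=2,3$, for every noise level and every $K\ge R^{d-1-1/16}$. The convex relaxation bound is attained there by a layered placement with polynomially fewer sensors than the Nyquist count. In particular, the linear lower bound is false in the plane.**

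***Index Terms*—Sensor placement, sound field estimation, Gaussian process, lower bounds, superdirectivity.**

## I. Introduction

Sound pressure must often be inferred at a position where no microphone can be installed, such as a listener's seat [2]. Nishida *et al.* [1] formulated sensor placement for this situation. They modeled the field as a Gaussian process (GP), allowed the *candidate region* for the sensors to differ from the *estimation region*, and derived greedy and convex-relaxation-based algorithms.

How far such methods can be improved depends on the error of the best placement. This error is hard to bound when the noise is small. Closely spaced sensors then measure high-order derivatives, from which an analytic field can be extrapolated, so weak correlation with each sensor does not imply poor estimation. We ask how many sensors are needed to bridge a given distance when their positions and weights are arbitrary.

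### A. Prior Work

Guarantees for greedy placement [1], [3] compare an algorithm with the optimum but do not give the value of the optimum. Convex relaxation [1], [4] bounds that value from below. However, as the noise vanishes, the bound tends to the error obtained by using all candidate positions, whatever the number of sensors. Dimension counting [5] shows that a field in a ball of radius $R$, in units of the inverse wave number, has on the order of $R^{d-1}$ degrees of freedom. We call this the Nyquist count. It does not constrain the estimation of a single value.

The noise-free problem also occurs in active noise control, where secondary sources minimize the power radiated by a monopole. Nelson *et al.* [6] computed the minimum for given source positions. Kempton [7] and Bolton *et al.* [8] studied cancellation by displaced multipoles. The latter is the mechanism of superdirective arrays, for which [9] gives a recent account. These works treat particular geometries.

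Bounds that are uniform in the frequencies and coefficients are known for sparse exponential sums on an interval. Examples are the Turán–Nazarov inequality [10], the frequency localization results of Chen and Price [11], and the extrapolation bounds of Zhang [12]. Our problem concerns exponential sums on a sphere, which contains no line segment, so these results do not apply directly. We are not aware of an earlier lower bound for it that holds for arbitrary sensor positions without noise.

### B. Our Contributions

- In three dimensions, we prove a noise-independent lower bound on the error of every placement. For one estimation point, with sensors allowed anywhere outside a ball around it, this determines the necessary number of sensors up to a constant factor when the noise may be arbitrarily small.
- For the same geometry in two and three dimensions, we construct placements that asymptotically attain the relaxation bound below the Nyquist count. They show that the three-dimensional bound cannot extend to the plane.
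- We give a regime in which the relaxation reports an error near zero although every placement has an error near one. In another regime, the optimal error is near zero, but random rounding of an asymptotically optimal relaxed solution gives an error near one.

The lower bound represents points of space by quadratic polynomials, as in minitwistor geometry [13]. It also uses Weierstrass-type factors and Cartan's covering argument from the theory of entire functions [14]. The construction combines the Talbot effect [15] with a Dolph–Chebyshev window [16]. Its base-five digit pattern is in the spirit of Ruzsa's sets without square differences [17], and its digit distribution is the one behind Lovász's bound for the pentagon [18].

Section II formulates the problem. Sections III and IV present the lower bound and the construction, respectively. The main proofs are in the appendices.

### C. Notations

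Lengths are multiplied by the wave number, so one wavelength is $2\pi$. The imaginary unit is $\mathrm i$. The uniform probability measure on the unit sphere $\mathbb S^{d-1}$ is $\sigma$, and $\|\cdot\|$ is the norm of $L^2(\sigma)$. For $q\in\mathbb R^d$, we write $e_q(\xi)=\exp(\mathrm i\,\xi\cdot q)$ for $\xi\in\mathbb S^{d-1}$. Constants in $O(\cdot)$ are absolute.

## II. Problem Statement

### A. Field Model and Estimation Error

As in [1], the field is a complex GP with known mean and the diffuse-field kernel

$$
\kappa(|q-q'|)=\int e_q\overline{e_{q'}}\,d\sigma .
$$

Thus $\kappa=J_0$ for $d=2$ and $\kappa=j_0$ for $d=3$. We use the classical inequality [19, Th. 7.31.2]

$$
|\kappa(r)|\le\gamma(r):=
\begin{cases}\sqrt{2/(\pi r)},&d=2,\\ 1/r,&d=3.\end{cases} \tag{1}
$$

Sensors at $\mathcal S=\{q_1,\dots,q_K\}$ have independent Gaussian noise of variance $\lambda\ge0$. The optimal estimator is linear, so the posterior variance at $p$ is

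$$
V(p;\mathcal S,\lambda)=\min_{c\in\mathbb C^K}\Big\{\Big\|e_p-\sum_jc_je_{q_j}\Big\|^2+\lambda\sum_j|c_j|^2\Big\}. \tag{2}
$$

The prior variance is one. For estimation locations $\mathcal E$, the mean-squared-error cost of [1] is $J_{\rm MSE}(\mathcal S)=\sum_{p\in\mathcal E}V(p;\mathcal S,\lambda)$.

By translation, a single estimation point can be taken as the origin, where $e_0=1$. We define

$$
\mathcal C_R=\{q:|q|\ge R\},\qquad
V^*(K,\lambda,R)=\inf_{\mathcal S\subset\mathcal C_R,\ |\mathcal S|=K}V(0;\mathcal S,\lambda).
$$

### B. Bound from Convex Relaxation

For $\lambda>0$, the relaxed problem (P3) of [1] assigns weights $w_j\in[0,1]$ with sum $K$ to finitely many candidates. Its cost is (2) with $|c_j|^2$ replaced by $|c_j|^2/w_j$, where $c_j=0$ if $w_j=0$.

Suppose that the candidates lie in $\mathcal C_R$, and put $x=\sum_j|c_j|$. Integrating the residual and using (1) shows that its norm is at least $1-\gamma(R)x$. The Cauchy–Schwarz inequality gives $\sum_j|c_j|^2/w_j\ge x^2/K$. Minimizing over $x\ge0$, we find that every placement and every relaxed solution has cost at least

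$$
B(K,\lambda,R)=\frac{\lambda}{\lambda+K\gamma(R)^2}. \tag{3}
$$

This is the standard argument of Elfving [20]. The bound vanishes as $\lambda\to0$, even for $K=1$.

## III. Noise-Independent Limit in Three Dimensions

### A. Lower Bound

*Theorem 1:* Let $d=3$, and let $\mathcal S$ consist of $K$ points at distance at least $R>0$ from $p$. For every $\lambda\ge0$,

$$
V(p;\mathcal S,\lambda)\ge1-\frac{240K}{R}. \tag{4}
$$

*Proof:* See Appendix A. □

No separation between the sensors and no bound on the estimator's coefficients is assumed. A test field that is merely small at the sensors therefore proves nothing. The proof instead modifies narrow beams so that they vanish exactly at all the sensors. When $K\ll R$, the modification is small for most beam directions.

If the candidate and estimation regions are a distance $R$ apart, Theorem 1 gives $J_{\rm MSE}(\mathcal S)\ge|\mathcal E|(1-240K/R)$. It also applies to each frequency in the broadband cost of [1].

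The squared norm in (2) is the relative power radiated by a primary monopole and $K$ secondary monopoles [6]. Hence secondary sources at distance at least $R$ cancel at most a fraction $240K/R$ of the primary power.

*Remark 1:* Theorem 1 remains valid for higher-order microphones. A microphone that measures all derivatives of order at most $n$ contributes only $n+1$ to $K$, although it has $(n+1)^2$ independent channels. This is shown at the end of Appendix A.

### B. Tightness

The matching upper bound is the known multipole construction [7], [8], which we state in the form we need.

*Proposition 1:* Let $d\in\{2,3\}$ and fix $\varepsilon>0$. If $K\ge(1+\varepsilon)R$, then $\inf_{\lambda>0}V^*(K,\lambda,R)\to0$ as $R\to\infty$.

*Proof:* See Appendix B. □

Let $K_d(R)$ be the least number of sensors in $\mathcal C_R$ that achieve $V(0;\mathcal S,\lambda)\le1/2$ for some $\lambda>0$. Theorem 1 and Proposition 1 give the following.

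*Corollary 1:* As $R\to\infty$,

$$
R/480\le K_3(R)\le(1+o(1))R. \tag{5}
$$

They also show that the relaxation can miss almost the entire error.

*Corollary 2:* Let $d=3$ and $0<\varepsilon<1$. For all sufficiently large $R$, there are $\lambda>0$ and $\lceil2R\rceil$ candidates in $\mathcal C_R$ with the following property. For $\mathcal E=\{0\}$ and every $1\le K\le\varepsilon R/240$, the relaxed optimum is at most $\varepsilon$, whereas every placement has cost at least $1-\varepsilon$.

*Proof:* By Proposition 1, choose candidates whose joint noise-free error is below $\varepsilon/2$. Give each the weight $K/\lceil2R\rceil$, and take $\lambda$ small enough. The second assertion is Theorem 1. □

## IV. Sparse Placements Attaining the Relaxation Bound

### A. Layered Placement

The average of the field over a sphere of radius $r$ is $\kappa(r)$ times its value at the center. Choose $r\in[R,R+2\pi]$ with $\kappa(r)=(1+o(1))\gamma(R)$. Uniform relaxed weights on a sufficiently fine uniform discretization of this sphere then attain (3) asymptotically.

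Standard quadrature for this average uses on the order of $R^{d-1}$ points. The next theorem shows that polynomially fewer points in a thin shell suffice.

*Theorem 2:* Let $d\in\{2,3\}$. As $R\to\infty$,

$$
V^*(K,\lambda,R)=\frac{\lambda}{\lambda+K\gamma(R)^2}+o(1), \tag{6}
$$

uniformly over $\lambda\ge0$ and integers $K\ge R^{d-1-1/16}$. This value is achieved, up to $o(1)$, by sensors in the shell $R\le|q|\le R+O(R^{14/15})$ and an estimator with nonnegative coefficients.

*Proof:* See Appendix C. □

The construction thins the sphere periodically, which creates aliased components indexed by $m=1,2,\dots$. As the radius changes, the phase of component $m$ shifts approximately in proportion to $m^2$. Since every nonzero square modulo five is $\pm1$, three layers cancel all components with $5\nmid m$. By iteration, $3^t$ layers cancel $5^t-1$ components.

In the plane, both the Nyquist count and the line array suggest that on the order of $R$ sensors are needed. Theorem 2 shows otherwise.

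*Corollary 3:* For all sufficiently large $R$, $K_2(R)\le\lceil R^{15/16}\rceil$. With this number of sensors, the optimal error tends to zero whenever $\lambda=o(R^{-1/16})$. In particular, (4) fails for $d=2$ with any constant in place of 240.

### B. Comparison With Randomized Rounding

Given equal relaxed weights, one trial of the rounding algorithm in [1] selects a uniformly random $K$-subset. As a uniform discretization of the sphere is refined, this becomes independent uniform sampling.

*Proposition 2:* Let $d\in\{2,3\}$, $K=\lceil R^{d-1-1/16}\rceil$, and $\lambda=R^{-1/10}$. Let $\mathcal S$ consist of $K$ independent uniform points on a sphere $|q|=r$, where $r\ge R$ is arbitrary. As $R\to\infty$,

$$
V^*(K,\lambda,R)\to0,\qquad \mathrm E\,V(0;\mathcal S,\lambda)\to1 .
$$

*Proof:* See Appendix D. □

Since $V\le1$, the second limit also holds for the best of any fixed number of trials.

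## V. Conclusion

We studied the estimation of a diffuse sound field at one point from sensors outside a ball of radius $R$. In three dimensions, the necessary number of sensors is of order $R$ when the noise may be arbitrarily small. In two and three dimensions, the relaxation bound is attained asymptotically with $R^{d-1-1/16}$ sensors.

These results concern separations of many wavelengths, and they do not bound the performance in the small planar experiments of [1]. We do not claim that the constant 240 or the saving $1/16$ is optimal. The growth rate of $K_2(R)$ remains undetermined.

## Appendix A
## Proof of Theorem 1

We may assume $p=0$, $\lambda=0$, $K\ge1$, and $R\ge240K$. It suffices to prove

$$
\Big|\int f\,d\sigma\Big|^2\le\frac{240K}{R}\|f\|^2
\quad\text{for all } f=\sum_jc_je_{q_j}. \tag{7}
$$

Indeed, with $A=240K/R$, this gives $\|1-f\|^2\ge1-2\sqrt A\|f\|+\|f\|^2\ge1-A$.

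Set $N=\lfloor2R\rfloor$ and $L=N-6K$. Then

$$
L\ge1.97R,\qquad (N+1)/L\le1.02. \tag{8}
$$

For $a\in\mathbb S^2$, put $\rho_j(a)=|a\times q_j|/|q_j|$, and sort these numbers as $\rho_{(1)}\le\dots\le\rho_{(K)}$. The crowding of the sensors around the axis $a$ is measured by

$$
\mu(a)=\max_{1\le n\le K}\frac{n}{\rho_{(n)}(a)^2}\in(0,\infty].
$$

*Lemma 1:* For every $y>0$, $\sigma\{\mu>y\}\le4K/y$.

*Proof:* The function $|a\times b|$ satisfies the triangle inequality on $\mathbb S^2$, because it is $1/\sqrt2$ times the Frobenius distance between $aa^{\mathsf T}$ and $bb^{\mathsf T}$. In this distance, a closed ball of radius $\rho\le1$ has measure $1-\sqrt{1-\rho^2}$. Thus every ball of radius $\rho$ has measure at most $\rho^2$.

Count the directions $q_j/|q_j|$ with multiplicity. Choose the largest integer $n_1\ge1$ such that some ball of radius $\sqrt{n_1/y}$ contains at least $n_1$ directions, and remove the directions in that ball. Repeat until none remain. This yields balls of radii $\sqrt{n_l/y}$ with $\sum_ln_l\le K$.

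If $\mu(a)>y$, then for some $n$ the ball of radius $\sqrt{n/y}$ about $a$ contains at least $n$ directions. Let $l$ be the first step that removes one of them. By maximality, $n_l\ge n$. Hence $a$ lies within $2\sqrt{n_l/y}$ of the center of the $l$th ball. The doubled balls have total measure at most $4K/y$. □

Define $\Psi(y)=\sinh(y)/y-1$, with $\Psi(0)=0$.

*Lemma 2:* Suppose that $\mu(a)<\infty$, and let $h(\xi)=(1+a\cdot\xi)/2$. There is a bounded function $g$ on $\mathbb S^2$ such that $\int g\,e_{q_j}d\sigma=0$ for every $j$ and, almost everywhere,

$$
|g-h^N|\le e^{-L(1-h)}\,\Psi\big(16\pi\mu(a)(1-h)\big). \tag{9}
$$

*Proof:* Rotate so that $a=(0,0,1)$, and use the stereographic coordinate $w=(\xi_1+\mathrm i\xi_2)/(1+\xi_3)$. Then $h=(1+|w|^2)^{-1}$, and $d\sigma$ is $h^2/\pi$ times area measure in $w$. Write a point of space as $q=(z,\zeta)\in\mathbb C\times\mathbb R$. We have

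$$
\xi\cdot q=h\big(\bar zw+z\bar w+\zeta(1-|w|^2)\big).
$$

For $D=-\mathrm ih^{-2}\partial_{\bar w}$, direct differentiation gives

$$
Dw=0,\qquad Dh=\mathrm iw,\qquad De_q=Q_qe_q,\qquad
Q_q(w):=z-2\zeta w-\bar zw^2. \tag{10}
$$

In particular, $DQ_q=0$.

Let $m\ge0$, $n\ge1$, and $s$ be integers with $m+3n\le2s$. Integration by parts gives

$$
\int w^mh^sQ_q^ne_q\,d\sigma
=-\mathrm is\int w^{m+1}h^{s-1}Q_q^{n-1}e_q\,d\sigma .
$$

Both integrands are bounded. The boundary term vanishes because $w^mh^sQ_q^{n-1}e_q$ decays at least as fast as $|w|^{-3}$. The step preserves $m+3n-2s$, so it can be iterated. For $m+3n\le2N$, we obtain

$$
\int w^mh^NQ_q^ne_q\,d\sigma
=(-\mathrm i)^n\frac{N!}{(N-n)!}\int w^{m+n}h^{N-n}e_q\,d\sigma. \tag{11}
$$

Write $q_j=(z_j,\zeta_j)$, so that $|z_j|=\rho_j|q_j|>0$. Define

$$
P(w,\eta)=\prod_{j=1}^K\left[1-\Big(\frac{\eta+2\zeta_jw+\bar z_jw^2}{z_j}\Big)^4\right]
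=\sum_{m,n}P_{mn}w^m\eta^n. \tag{12}
$$

Here $P_{00}=1$, and every monomial satisfies $m+3n\le12K\le2N$. Set

$$
g=\sum_{m,n}P_{mn}(-\mathrm i)^n\frac{N!}{(N-n)!}\,w^{m+n}h^{N-n}.
$$

By (11), for every $q\in\mathbb R^3$,

$$
\int g\,e_q\,d\sigma=\int h^NP\big(w,Q_q(w)\big)e_q\,d\sigma. \tag{13}
$$

For $q=q_j$, the $j$th factor of $P(w,Q_q(w))$ vanishes identically. This proves the first assertion.

To prove (9), put $r=|w|$ and use $N!/(N-n)!\le N^n$. Replacing every coefficient in the factors of (12) by its modulus gives

$$
|g-h^N|\le h^N\Big[\prod_j(1+\tau_j^4)-1\Big],\qquad
\tau_j=\frac{Nr/h+2|\zeta_j|r+|z_j|r^2}{|z_j|}.
$$

We have $N\le2|q_j|$ and $2|\zeta_j|+|z_j|r\le|q_j|\sqrt{4+r^2}\le2|q_j|/h$. Therefore $\tau_j\le4r/(h\rho_j)$. Since $r^2=(1-h)/h$,

$$
\tau_j^4\le h^{-6}\big(16(1-h)/\rho_j^2\big)^2 .
$$

Expanding the product and using $h\le1$ and $\rho_{(n)}^{-2}\le\mu(a)/n$, we obtain

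$$
|g-h^N|\le h^{N-6K}\left[\prod_{n=1}^\infty\Big(1+\frac{(16\mu(a)(1-h))^2}{n^2}\Big)-1\right].
$$

Euler's product for $\sinh$ and the inequality $h^L\le e^{-L(1-h)}$ give (9). □

We now prove (7). For fixed $a$, the variable $h$ is uniform on $[0,1]$ under $\sigma$. Also, a nonnegative kernel depending only on $a\cdot\xi$ defines an operator on $L^2(\sigma)$ whose norm is at most the integral of the kernel. Consequently,

$$
F(a)=(N+1)\int h^Nf\,d\sigma(\xi)
$$

satisfies $\int F\,d\sigma=\int f\,d\sigma$ and $\|F\|\le\|f\|$. Likewise,

$$
H(a)=(N+1)\int e^{-L(1-h)}\Psi\big(0.6L(1-h)\big)|f|\,d\sigma(\xi)
$$

satisfies, by (8),

$$
\|H\|\le1.02\,\|f\|\int_0^\infty e^{-s}\Psi(0.6s)\,ds
=1.02\Big(\frac{\operatorname{artanh}0.6}{0.6}-1\Big)\|f\|\le0.16\|f\|.
$$

Put

$$
t(a)=\frac{16\pi\mu(a)}{0.6L},\qquad
\beta=\frac{64\pi K}{0.6L}\le170.2\frac KR .
$$

Lemma 1 gives $\sigma\{t>s\}\le\beta/s$ for $s>0$. Hence

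$$
\sigma\{t>1\}\le\beta,\qquad
\int_{\{t\le1\}}t^4\,d\sigma\le\int_0^14s^3\frac\beta s\,ds=\frac{4\beta}3 .
$$

The power series of $\Psi$ shows that $\Psi(ty)\le t^2\Psi(y)$ for $0\le t\le1$. Since $\int gf\,d\sigma=0$, Lemma 2 yields $|F(a)|\le t(a)^2H(a)$ whenever $t(a)\le1$. Applying the Cauchy–Schwarz inequality on $\{t>1\}$ and on its complement gives

$$
\Big|\int f\,d\sigma\Big|\le\sqrt\beta\,\big(1+0.16\sqrt{4/3}\big)\|f\| .
$$

Because $170.2\,(1+0.16\sqrt{4/3})^2<240$, this proves (7) and Theorem 1.

For Remark 1, list the position $q_j$ of an order-$n$ microphone $n+1$ times. Then $n+1$ factors on the right side of (13) vanish at $q=q_j$, so all derivatives in $q$ of order at most $n$ vanish there. Thus $g$ annihilates every function measured by that microphone, and the rest of the proof is unchanged.

## Appendix B
## Proof of Proposition 1

Fix a unit vector $a$, and place the sensors at $(R+j\delta)a$ for $0\le j<K$. Put $x=a\cdot\xi$. As $\delta\downarrow0$, divided differences of the corresponding exponentials converge uniformly to nonzero multiples of $x^ne^{\mathrm iRx}$, $0\le n<K$. Letting first $\lambda$ and then $\delta$ tend to zero in (2) gives

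$$
\inf_{\lambda>0}V^*(K,\lambda,R)\le\min_{\deg P<K}\ \max_{|x|\le1}|e^{-\mathrm iRx}-P(x)|^2 .
$$

On the Bernstein ellipse with parameter $e^s$, we have $|e^{-\mathrm iRx}|\le e^{R\sinh s}$. The $n$th Chebyshev coefficient therefore has modulus at most $2e^{R\sinh s-ns}$ [21, Th. 8.1]. Truncation gives a uniform error of at most $2e^{R\sinh s-Ks}/(1-e^{-s})$. This tends to zero if we fix $s>0$ with $\sinh s<(1+\varepsilon)s$.

## Appendix C
## Proof of Theorem 2

The lower bound is (3). For the upper bound, we construct $K_0=o(R^{d-1-1/16})$ points $q_j$ in the stated shell and coefficients $c_j>0$ such that

$$
\Big\|1-\sum_jc_je_{q_j}\Big\|=o(1),\qquad
\sum_jc_j\le\frac{1+o(1)}{\gamma(R)}. \tag{14}
$$

Throughout, $R$ is large, $M=\lfloor R^{1/5}\rfloor$, and $n=\lfloor R^{8/15}\rfloor$.

*1) Radial layers:* Let $t$ be the least integer with $5^t>M$. Let $X_0,\dots,X_{t-1}$ be independent digits that equal $0$ with probability $1/\sqrt5$, and equal $2$ or $3$ with probability $(1-1/\sqrt5)/2$ each. Since $\cos(4\pi/5)=-(1+\sqrt5)/4$, we have $\mathrm E\,e^{\pm2\pi\mathrm iX_v/5}=0$. Define

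$$
\alpha=\sum_{v=0}^{t-1}\frac{X_v}{5^{2v+1}}\in[0,1),\qquad
G(x)=\mathrm E\,e^{-2\pi\mathrm i\alpha x}.
$$

An integer $1\le m\le M$ has the form $5^vm'$ with $v<t$ and $m'^2\equiv\pm1\pmod5$. The factor of $G(m^2)$ belonging to $X_v$ is therefore zero. Since $|G'|\le2\pi$,

$$
|G(x)|\le2\pi|x-m^2|\qquad(1\le m\le M,\ x\in\mathbb R). \tag{15}
$$

For each of the $3^t$ values of $\alpha$, let $r_\alpha$ be the least number satisfying

$$
r_\alpha\ge\Big(\frac1R-\frac{4\pi\alpha}{n^2}\Big)^{-1},\qquad
r_\alpha\equiv\frac{(d-1)\pi}4\pmod{2\pi}. \tag{16}
$$

Then $R\le r_\alpha\le R+O(R^{14/15})$.

*2) Response of the layers:* For a function $W$ on $\mathbb S^{d-1}$, define

$$
\mathcal AW=\mathrm E\Big[\frac1{\gamma(r_\alpha)}\int e_{r_\alpha\omega}W(\omega)\,d\sigma(\omega)\Big]. \tag{17}
$$

For a degree $\ell$, let $\nu=\ell+(d-2)/2$, and let $\Lambda_\ell=\ell(\ell+d-2)$ be the eigenvalue of $-\Delta$ on the sphere. By the plane-wave expansion, $\mathcal A$ multiplies spherical harmonics of degree $\ell$ by

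$$
A_\ell=\mathrm i^\ell\,\mathrm E\big[\sqrt{\pi r_\alpha/2}\,J_\nu(r_\alpha)\big].
$$

We use the Liouville–Green approximation [22, Ch. 6] for Bessel's equation. Uniformly for $r\ge1$ and $0\le\nu\le r/2$,

$$
\sqrt{\frac{\pi r}2}J_\nu(r)=\Big(1-\frac{\nu^2}{r^2}\Big)^{-1/4}
\cos\Big(\Phi_\nu(r)-\frac{\nu\pi}2-\frac\pi4\Big)+O(1/r),
$$

where $\Phi_\nu(r)=\sqrt{r^2-\nu^2}+\nu\arcsin(\nu/r)$.

Write $\Phi_\nu(r)=r+\nu^2/(2r)+E_\nu(r)$. Since $\Phi_\nu'(r)=\sqrt{1-\nu^2/r^2}$, we have $E_\nu'(r)=O(\nu^4/r^4)$. For $\ell\le Mn\le R^{11/15}$, it follows that

$$
E_\nu(r_\alpha)-E_\nu(R)=O\big(R^{44/15-4+14/15}\big)=O(R^{-2/15}).
$$

The amplitude factor is $1+O(R^{-8/15})$, and (16) gives

$$
\frac{\nu^2}{2r_\alpha}=\frac{\nu^2}{2R}-\frac{2\pi\alpha\Lambda_\ell}{n^2}+O(R^{-8/15}).
$$

Consequently,

$$
\sqrt{\pi r_\alpha/2}\,J_\nu(r_\alpha)=\cos\big(\varphi_\ell-2\pi\alpha\Lambda_\ell/n^2\big)+O(R^{-2/15}),
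$$

where $\varphi_\ell=\nu^2/(2R)+E_\nu(R)-\ell\pi/2$ does not depend on $\alpha$, and $\varphi_0=o(1)$. Averaging over $\alpha$ yields

$$
A_0=1+o(1),\qquad
|A_\ell|\le|G(\Lambda_\ell/n^2)|+O(R^{-2/15})\quad(0\le\ell\le Mn). \tag{18}
$$

*3) Angular window:* Let $x_0=3(\log R)/M$, and let $T_M$ be the Chebyshev polynomial of degree $M$. Define

$$
U(x)=b\,T_M\Big(\frac{\cos(x/2)}{\cos(x_0/2)}\Big)^2=1+\sum_{m=1}^Mu_m\cos mx,
$$

where $b>0$ normalizes the mean to one. Nonnegativity implies $|u_m|\le2$ and $U\le2M+1$. Moreover, $U(0)\ge b\cosh^2(Mx_0/2)\ge bR^3/4$. Hence

$$
U(x)\le b\le R^{-2}\qquad\text{if }\operatorname{dist}(x,2\pi\mathbb Z)\ge x_0. \tag{19}
$$

Let $\theta\in[0,\pi]$ be the angle between $\omega$ and a fixed axis, and set $W(\omega)=U(n\theta)$. This is a nonnegative spherical polynomial of degree at most $Mn$. Termwise integration gives $\int W\,d\sigma=1+O(n^{-2})$. Together with $W\le2M+1$, this gives $\|W-1\|=O(\sqrt M)$.

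For $d=2$, the function $(\Delta+m^2n^2)\cos(mn\theta)$ is zero. For $d=3$, it equals $-mn\cot\theta\sin(mn\theta)$. Its norm is then $O(mn\sqrt{\log R})$, because $|\sin(mn\theta)|\le\min(1,mn\sin\theta)$. Expanding in spherical harmonics and using (15), we obtain in both cases

$$
\|G(-\Delta/n^2)\cos(mn\theta)\|=O\big(m\sqrt{\log R}/n\big).
$$

Summing over $m$ and applying (18) gives

$$
\|\mathcal AW-1\|\le|A_0-1|+O\Big(\frac{M^2\sqrt{\log R}}n\Big)+O\big(R^{-2/15}\sqrt M\big)=o(1). \tag{20}
$$

*4) Discretization:* Put $N_0=\lceil8R\rceil$. For $d=2$, use the quadrature rule with $N_0$ equally spaced nodes. For $d=3$, use $N_0$ Gauss–Legendre latitudes about the fixed axis and $N_0$ equally spaced longitudes. Both rules have positive weights with sum one and are exact for degrees below $N_0$.

For $r\le2R$, Taylor's theorem approximates $e^{\mathrm ir\xi\cdot\omega}$ uniformly within $(e/3)^{6R}$ by a polynomial in $\omega$ of degree at most $6R$. Thus quadrature changes the integral in (17) by $O((e/3)^{6R})$, uniformly in $\xi$. Discard the nodes with $\operatorname{dist}(n\theta,2\pi\mathbb Z)\ge x_0$. By (19), this changes the integral by at most $R^{-2}$.

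Since $1/\gamma(r_\alpha)=O(R)$, the resulting finite sum differs from $\mathcal AW$ by $o(1)$. Its coefficients are nonnegative, and their sum is at most $(1+o(1))/\gamma(R)$. Omitting zero coefficients and using (20) proves the two estimates in (14).

The retained polar angles lie in $O(n)$ intervals of length $2x_0/n$. An interval of length $l$ contains $O(1+Rl)$ polar angles of the rule. For $d=3$, this follows from Bruns' inequalities [19, Th. 6.21.2], which place the $j$th angle between $(j-\frac12)\pi/(N_0+\frac12)$ and $j\pi/(N_0+\frac12)$. Each layer therefore has $O(R^{d-1}(\log R)/M)$ points, and

$$
K_0=O\big(R^{d-1}M^{\log_53-1}\log R\big)=o(R^{d-1-1/16}),
$$

because $(1-\log_53)/5>0.063>1/16$.

*5) Allocation of sensors:* Let $K\ge R^{d-1-1/16}$ and $C=\sum_jc_j$. Put $K_j=\lceil(K-K_0)c_j/C\rceil$ sensors at $q_j$, each with coefficient $c_j/K_j$. Then $\sum_jK_j\le K$, and the squared coefficients sum to at most

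$$
\frac{C^2}{K-K_0}\le\frac{1+o(1)}{K\gamma(R)^2}.
$$

Arbitrarily small outward displacements make the positions distinct. Any remaining sensors are placed in the shell with coefficient zero.

Finally, multiply all coefficients by $s=1-B(K,\lambda,R)\in(0,1]$. By (2) and (14),

$$
V\le(1-s+o(1))^2+(1+o(1))\frac{s^2\lambda}{K\gamma(R)^2}.
$$

The last fraction equals $s(1-s)$, so the right side is $1-s+o(1)$, uniformly in $K$ and $\lambda$. This proves (6).

## Appendix D
## Proof of Proposition 2

Put $u=K\gamma(R)^2$, which is of order $R^{-1/16}$. Since $\lambda/u\to0$, Theorem 2 gives $V^*\to0$.

Let $\boldsymbol\Gamma$ be the Gram matrix of the random sensors. Every sensor has correlation $\kappa(r)$ with the origin, so

$$
1-V=\kappa(r)^2\,\mathbf 1^{\mathsf T}(\boldsymbol\Gamma+\lambda\boldsymbol I)^{-1}\mathbf 1 .
$$

For $x\ge0$, we have $(x+\lambda)^{-1}\le2+4(x-1)^2/\lambda$, as is seen by separating the cases $x\ge1/2$ and $x<1/2$. Therefore

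$$
1-V\le2u+\frac{4\gamma(R)^2}{\lambda}\,|(\boldsymbol\Gamma-\boldsymbol I)\mathbf 1|^2 .
$$

The spherical mean formula gives $\mathrm E[\Gamma_{12}\mid q_1]=\kappa(r)^2$. Integrating $\kappa^2\le\min(1,\gamma^2)$ over the sphere gives

$$
\mathrm E\,\Gamma_{12}^2=O(r^{1-d}\log r)=O(\gamma(R)^2\log R).
$$

By conditional independence,

$$
\mathrm E\,|(\boldsymbol\Gamma-\boldsymbol I)\mathbf 1|^2\le K^2\,\mathrm E\,\Gamma_{12}^2+K^3\kappa(r)^4 .
$$

It follows that

$$
\mathrm E(1-V)\le2u+O\Big(\frac{u^2\log R+u^3}{\lambda}\Big)=O(R^{-1/40}\log R)\to0 .
$$
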